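# Fuzzy Basis Functions, Admissible Consequents, and the Exact Order of Approximation with Common Widths

Claude

*Autonomous unpublished manuscript*

Abstract—**We call a fuzzy basis function expansion admissible if the consequent of every rule lies in the output universe $[0,1]$. We ask how many admissible Gaussian rules are needed to approximate a function $g:\mathbb R^n\to[0,1]$ of Hölder smoothness $s$, uniformly within $\epsilon$ on a cube. When the rules share their widths and have free centers and heights, the worst-case number has exact order $\epsilon^{-n/s}+\epsilon^{-(n-1)/4}$. For $n\ge2$, smoothness therefore stops helping at $s=4n/(n-1)$. The lower bound holds for all sums of nonnegative quasi-concave functions, so no family of such functions has a better worst-case order. The second term is forced by one quartic polynomial, which a fixed number of unrestricted rules approximates arbitrarily well. For individual widths and $n\ge2$ we prove a weaker barrier: a fixed polynomial requires at least $\epsilon^{-1/8}$ admissible rules, up to a logarithmic factor.**

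## I. Introduction

A FUZZY system with product inference and centroid defuzzification computes a weighted mean of the consequents of its rules. Wang and Mendel [11] named the weights fuzzy basis functions (FBF's), proved that Gaussian FBF expansions are universal approximators, and fitted the consequents by orthogonal least squares (OLS). A consequent thus has two roles. As a regression coefficient it may be any real number. As the THEN part of a rule it should be a value of the output variable, which excludes a negative probability or a valve opened by 300%. In this paper we determine the number of rules needed when the second role is respected.

The classical accuracy estimates for fuzzy systems, which take sampled values of the target as consequents, reach second order, i.e., error $M^{-2/n}$ with $M$ rules [13]. Gaussian sums with signed coefficients reach arbitrarily high order [7]. Destercke *et al.* [4] replaced the OLS consequents by representative output values and noted a loss of training accuracy. Ratios of exponential sums with positive coefficients are dense among positive continuous functions [3], and degree estimates for rational functions with positive coefficients are known in one variable [2]. The closest earlier result is that of de Boor and Daniel [1]: splines with nonnegative B-spline coefficients may be only second-order accurate in the mesh size, whatever their degree. Kirby and Shapero [8] describe the corresponding question for multivariate Bernstein elements as open. To our knowledge, the optimal order has not been determined when the basis functions are themselves adapted to the target.

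For Gaussian rules with common widths, the answer is neither second order nor unlimited order. The error is of order $M^{-s/n}$ up to $s=8$ for two inputs, up to $s=16/3$ for four inputs, and beyond $s=4$ for any number of inputs. Past the threshold it remains of order $M^{-4/(n-1)}$. The obstruction is a target that touches the edge of the output universe along a curved hypersurface.

Section II states the results, Section III describes the construction, and Section IV works out an example. Conclusions are drawn in Section V, and the proofs are collected in the Appendix.

## II. FBF Expansions with Admissible Consequents

Let $U=[-\frac12,\frac12]^n$ and $d_\infty(f,g)=\sup_U|f-g|$.

*Definition 1:* An *FBF expansion* with $M\ge1$ rules is a function

$$f(x)=\sum_{j=1}^M\theta_jp_j(x),\qquad p_j=\frac{w_j}{\sum_k w_k},\qquad w_j(x)=a_j\exp\Big[-\frac12\sum_{i=1}^n\Big(\frac{x_i-\bar x_i^j}{\sigma_i^j}\Big)^2\Big], \tag{1}$$

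with heights $0<a_j\le1$, centers $\bar x^j\in\mathbb R^n$, and widths $\sigma_i^j>0$. It has *common widths* if $\sigma_i^j=\sigma_i$ for all $j$, as in the OLS design of [11]. It is *admissible* if every $\theta_j\in[0,1]$.

An admissible expansion stays in $[0,1]$ at every input, however far from the data.

With common widths the quadratic terms in (1) cancel, leaving

$$p_j=\frac{e^{\ell_j}}{\sum_k e^{\ell_k}},\qquad \ell_1,\dots,\ell_M\ \text{affine}. \tag{2}$$

Conversely, all affine $\ell_j$ can be realized: the centers determine the slopes, and the heights determine the intercepts up to an irrelevant common constant. The class of $M$-rule expansions with common widths is therefore invariant under affine changes of $x$.

It was observed in [11] that some FBF's resemble bells and others sigmoids. Both shapes are covered by one property. In (2), $1/p_j$ is convex, so $p_j$ is *quasi-concave*: every set $\{p_j>u\}$ is convex. In other words, $p_j$ is a convex fuzzy set in the sense of Zadeh [12].

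*Definition 2:* Let $s>0$ and $m=\lceil s\rceil-1$. For a symmetric multilinear form $T$ put $\|T\|=\max_{|v|=1}|T(v,\dots,v)|$, and let

$$[g]_s=\sup_{x\ne y}\frac{\|D^mg(x)-D^mg(y)\|}{|x-y|^{s-m}}.$$

The class $H_s$ consists of the $C^m$ functions $g:\mathbb R^n\to[0,1]$ with $[g]_s\le1$. We write $M(g,\epsilon)$ for the least number of rules in an admissible expansion $f$ with common widths and $d_\infty(f,g)\le\epsilon$.

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $n$, $s$, and the parameter $\gamma$ where it appears.

*Theorem 1:* Let $n\ge1$, $s>0$, and $\kappa=\max\{n/s,(n-1)/4\}$. For $0<\epsilon\le1$,

$$c\,\epsilon^{-\kappa}\le\sup_{g\in H_s}M(g,\epsilon)\le C\,\epsilon^{-\kappa}. \tag{3}$$

Each half of (3) follows from a stronger statement. The lower bound uses only quasi-concavity.

*Theorem 2:* Let $f$ denote a sum of $M\ge1$ nonnegative quasi-concave functions on $U$, and let $\epsilon>0$.

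a) If $|f-g_0|\le\epsilon$ almost everywhere on $U$, where

$$g_0(x)=\big(|x|^2-\tfrac1{16}\big)^2, \tag{4}$$

then $M\ge c\,\epsilon^{-(n-1)/4}$.

b) There is a $g\in H_s$, depending on $\epsilon$ but not on $f$, for which $|f-g|\le\epsilon$ almost everywhere on $U$ implies $M\ge c\,\epsilon^{-n/s}$.

Provided the coefficients are nonnegative, Theorem 2 covers radial basis networks of Gaussians with arbitrary covariances. It covers Bernstein elements of any degree on any simplicial mesh, with the terms counted element by element. It also covers the pruned expansions of [11], where $M$ counts only the retained FBF's and the denominator may have any number of terms.

The upper bound extends to consequents that overshoot by a margin $\delta$.

*Theorem 3:* Let $g\in H_s$, $\gamma>0$, and $0<\epsilon\le\delta\le1$. There is an expansion $f$ with common widths, consequents in $[-\delta,1+\delta]$, and $d_\infty(f,g)\le\epsilon$, whose number of rules is at most

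$$C\big[\epsilon^{-n/s}+\delta^{-(n-1)/4}(\delta/\epsilon)^\gamma\big]. \tag{5}$$

FBF's with individual widths need not be quasi-concave. Nevertheless, a barrier remains.

*Theorem 4:* Let $n\ge2$, $g_1(x)=(x_2-x_1^3)^2$, and $0<\epsilon\le1/64$. Every admissible expansion (1), with arbitrary widths, that satisfies $d_\infty(f,g_1)\le\epsilon$ has

$$M\ge c\,\epsilon^{-1/8}\,(\log(1/\epsilon))^{-5/4}. \tag{6}$$

## III. Construction of the Rule Base

Two operations are used. The first joins two rule bases along a hyperplane. It adds their sizes, whereas the algebraic operations in the density proof of [11] multiply them.

*Lemma 1:* Let $g$ be continuous on a compact set $K$, let $\ell$ be affine, and put $K_\pm=K\cap\{\pm\ell\ge0\}$. Suppose that $f_\pm$ are common-width expansions with $M_\pm$ rules and $|f_\pm-g|<\epsilon$ on $K_\pm$. Then a common-width expansion with $M_++M_-$ rules and the same consequents satisfies $|f-g|<\epsilon$ on $K$.

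The second reproduces a nearly constant polynomial with nearly constant consequents.

*Lemma 2:* Let $P$ be a polynomial of degree at most $d$ with $|P-P(0)|\le\eta$ on $[-1,1]^n$. For each integer $q\ge1$ and each $0<\lambda\le1$, there is a common-width expansion with $(dq+1)^n$ rules such that

$$|\theta_j-P(0)|\le C\eta\lambda^{-d},\qquad |f-P|\le C\eta\lambda^q\ \text{ on }[-1,1]^n. \tag{7}$$

Here $C$ depends only on $n,d,q$.

It remains to divide $U$, by successive hyperplane cuts, into few cells on each of which $G=g+\delta$ varies by a bounded factor. A *dyadic cube* is one obtained from $U$ by repeatedly halving all sides. Pieces with empty interior are always discarded. Put $\omega=\min\{s,4\}$. The constants $\beta$ and $\Lambda$ below depend only on $n,s$ and are fixed in the Appendix.

*Step 1 (Initial cubes):* Divide $U$ into dyadic cubes of a fixed side, so small that every function in $H_s$ oscillates by at most $1/3$ on each. On any one of them we may assume $g\le2/3$. Otherwise we treat $1-g$ and afterwards replace each $\theta_j$ by $1-\theta_j$. Continue halving, and stop at a cube of center $x_0$ and side $\rho$ as soon as

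$$\|D^kG(x_0)\|\ge(\Lambda\rho)^{s-k}\quad\text{for some }0\le k\le m. \tag{8}$$

This process ends because $G\ge\delta$. Rescale each stopped cube to $U$ by setting

$$F(y)=\rho^{-s}G(x_0+\rho y),\qquad \tau=\rho^{-s}\epsilon,\qquad\tau_0=\rho^{-s}\delta. \tag{9}$$

*Step 2 (Cells):* For a dyadic cube $Q$ of side $r$, let $E_Q=\{y\in Q:F(y)<r^\omega\}$. Call $Q$ *steep* if $\min_QF<\beta\max_QF$. Process pairs $(Q,K)$, where $K\subset Q$ is a convex polytope, starting from $(U,U)$.

- If $Q$ is not steep, or $E_Q$ is empty, declare $K$ a cell.
- Otherwise take the parallelepiped $\Pi_Q\supset E_Q$ given by Lemma 4 of the Appendix. Cut $K$ successively by its $2n$ face hyperplanes, and declare the outer pieces cells. Then process $(Q',K\cap\Pi_Q\cap Q')$ for each of the $2^n$ children $Q'$ of $Q$.

*Step 3 (Rules):* Normalize each cell affinely, cut it by a grid, and apply Lemma 2 to a Taylor polynomial on each piece. Undo the scaling (9), subtract $\delta$ from the consequents, and join all the pieces by Lemma 1.

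We add three comments.

1) The number four arises because a nonzero cubic that is nonnegative on an interval cannot have two interior zeros. As a result, for $s\ge4$, the region where $F$ is at most of order $r^4$ is essentially convex within a cube of side $r$. Step 2 can thus end near $r=\tau_0^{1/4}$, and only $O(r^{1-n})$ cubes reach that depth.

2) The stopping rule (8) and the role of four derivatives are modeled on Fefferman and Phong [6], although their sum-of-squares theorem is not needed. The exponent $(n-1)/4$ is the classical exponent $(n-1)/2$ for polytopes approximating a convex body [5], taken at distance $\sqrt\epsilon$. Lemma 1 uses the familiar limit in which an exponential sum is dominated by its largest term (see [3]).

3) The construction uses very unequal heights, and the center of a rule need not lie in the cell that it governs. It constrains the THEN parts only. We claim no upper bound for the unit heights and data-point centers of the OLS design.

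## IV. Approximation of a Squared Energy Error

Take $n=4$, the state dimension of the ball and beam system in [11]. The function $g_0$ of (4) is the squared deviation of a quadratic energy from a set point. It satisfies $0\le g_0<1$ on $U$, so multiplication by a cutoff extends it to a smooth, compactly supported function $\mathbb R^4\to[0,1]$.

The upper bounds apply to this extension for every $s$. Indeed, any finite value of $[g]_s$ is reduced to at most one by cutting $U$ into a fixed number of cubes and rescaling them, and Lemma 1 joins the results. For common widths there are three cases.

a) *Unrestricted consequents.* For every $\epsilon$, 625 rules suffice. Take $d=4$, $q=1$, and $\lambda\to0$ in Lemma 2.

b) *A fixed margin $\delta>0$.* By Theorem 3 with large $s$, $O(\epsilon^{-\gamma})$ rules suffice for every $\gamma>0$.

c) *Admissible consequents.* By Theorems 1 and 2a, the least number of rules has exact order $\epsilon^{-3/4}$.

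Moreover, suppose that an $M$-rule expansion $f$ has error $\epsilon$ and all its consequents are at least $-\delta$, where $\delta\ge0$. Theorem 2a applied to $f+\delta$ gives $\epsilon+\delta\ge cM^{-4/3}$. Any common-width design that is substantially more accurate than $M^{-4/3}$ must therefore contain a rule asserting that a square is negative.

## V. Conclusions

We have 1) found the exact worst-case order of approximation on $H_s$ by admissible Gaussian FBF expansions with common widths; 2) shown that no nonnegative quasi-concave basis functions, used with nonnegative coefficients, improve this order; and 3) shown that for $n\ge2$ individual widths do not restore unlimited order. We do not know the exact exponent for individual widths.

## APPENDIX

Let $B_t$ be the closed ball of radius $t$ about the origin. Three known results are used.

*Brunn–Minkowski Inequality* [9]: For nonempty bounded convex sets $S_0,S_1\subset\mathbb R^n$, the function $\lambda\mapsto\operatorname{vol}((1-\lambda)S_0+\lambda S_1)^{1/n}$ is concave on $[0,1]$.

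*John's Theorem* [9]: For each compact convex $K\subset\mathbb R^n$ with interior, there is an invertible affine map $\Phi$ with $\Phi(B_{1/n})\subset K\subset\Phi(B_1)$.

*Davenport–Schinzel Bound* [10]: Given $M$ polynomials of degree at most six on an interval, the interval splits into at most $CM\log(2M)$ subintervals, on each of which one polynomial is maximal throughout.

We also use the equivalence of norms on polynomials of bounded degree, and the fact that the degree-$m$ Taylor polynomial of $F$ at $x$ has error at most $[F]_s|y-x|^s$ at $y$. Together these show that bounds on $[F]_s$ and on $|F|$ over a fixed ball give bounds on all derivatives of order at most $m$ over any fixed bounded set.

### A. Proof of Theorem 2

Since $M\ge1$, we may assume that $\epsilon$ is small. Suppose that $W,W'\subset U$ satisfy

$$\operatorname{vol}(S\cap W')\le A\operatorname{vol}(S\cap W)+V\quad\text{for all convex }S\subset U, \tag{A1}$$

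and that $f\le\bar f$ almost everywhere on $W'$. Apply (A1) to $\{\phi>u\}$ for each summand $\phi$ of $f$, integrate over $0<u<\bar f$, and add. This gives

$$\int_{W'}f\le A\int_Wf+MV\bar f. \tag{A2}$$

First, we prove a). Put $\eta=\sqrt\epsilon$ and $b=2\eta\sqrt{2^n+2}$, and take the shells

$$W=B_{1/4+\eta}\setminus B_{1/4},\qquad W'=B_{1/4+b+\eta}\setminus B_{1/4+b}.$$

If $S$ misses $B_{1/4-b}$, a hyperplane separates the two sets. Then $S\cap W'$ lies in a cap of height at most $3b$ of the ball $B_{1/4+b+\eta}$, and its volume is at most $Cb^{(n+1)/2}$.

Otherwise let $\psi(t)=\operatorname{vol}(S\cap B_t)^{1/n}$. Since

$$(1-\lambda)(S\cap B_t)+\lambda(S\cap B_{t'})\subset S\cap B_{(1-\lambda)t+\lambda t'},$$

the Brunn–Minkowski inequality shows that $\psi$ is concave on $[\frac14-b,\infty)$. For $t\ge\frac14$ we therefore have

$$\psi(t+b)\le2\psi(t)-\psi(t-b)\le2\psi(t),$$

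and $0\le\psi'(t+b)\le\psi'(t)$ almost everywhere. Integrating $n\psi^{n-1}\psi'$ yields $\operatorname{vol}(S\cap W')\le2^{n-1}\operatorname{vol}(S\cap W)$.

Thus (A1) holds with $A=2^{n-1}$ and $V=C\eta^{(n+1)/2}$. By (4), almost everywhere we have $f\le2\epsilon$ on $W$, and

$$(2^n+1)\epsilon=b^2/4-\epsilon\le f\le C\epsilon\quad\text{on }W'.$$

As $\operatorname{vol}W'\ge\operatorname{vol}W\ge c\eta$, (A2) gives $c\eta\le CM\eta^{(n+1)/2}$. This is a).

Next, we prove b). Fix a smooth $\chi:\mathbb R^n\to[0,1]$ that equals one on $B_1$ and vanishes outside $B_2$. For small $h$ choose $N\ge ch^{-n}$ disjoint balls $z_k+B_{5h}$ in $U$. The function

$$g(x)=c_0h^s\sum_k\chi((x-z_k)/h)$$

belongs to $H_s$ if $c_0$ is small. Choose $h$ so that $c_0h^s=(6^n+2)\epsilon$. Let $W'$ be the union of the balls $z_k+B_h$, and $W$ the union of the shells $2h\le|x-z_k|\le3h$.

Suppose that $S$ meets $z_k+B_h$ and another of these balls. Then $S$ contains a point $y$ with $|y-z_k|=5h$. The map $x\mapsto(x+y)/2$ sends $S\cap(z_k+B_h)$ into the intersection of $S$ with the $k$th shell. Hence (A1) holds with $A=2^n$ and $V=\operatorname{vol}B_h$, where $V$ accounts for sets that meet only one ball.

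Almost everywhere, $f\le\epsilon$ on $W$ and $(6^n+1)\epsilon\le f\le(6^n+3)\epsilon$ on $W'$. Since $\operatorname{vol}W\le3^n\operatorname{vol}W'$, (A2) gives $N\le(6^n+3)M$. Q.E.D.

### B. Proofs of Lemmas 1 and 2

For Lemma 1, write $f_\pm=A_\pm/D_\pm$, with denominators as in (2), and put

$$f=\frac{A_-+e^{\lambda\ell}A_+}{D_-+e^{\lambda\ell}D_+}.$$

This expansion has the required size and consequents, and at every point it is a convex combination of $f_-$ and $f_+$. By compactness, there is a $\zeta>0$ such that both $|f_\pm-g|<\epsilon$ on $K\cap\{|\ell|\le\zeta\}$. On $K\cap\{\pm\ell\ge\zeta\}$, $f\to f_\pm$ uniformly as $\lambda\to\infty$. Any sufficiently large $\lambda$ will therefore do.

For Lemma 2, put $y_i=1/(1+e^{-\lambda x_i})$ and $N=dq$. The Bernstein polynomials

$$\prod_i\binom N{\alpha_i}y_i^{\alpha_i}(1-y_i)^{N-\alpha_i}=\frac{e^{\lambda\alpha\cdot x}\prod_i\binom N{\alpha_i}}{\prod_i(1+e^{\lambda x_i})^N},\qquad\alpha\in\{0,\dots,N\}^n, \tag{A3}$$

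form a system of FBF's of the form (2).

Let $\Theta$ be the degree-$q$ Taylor polynomial of $\log(y/(1-y))$ at $1/2$, and put $\tilde x_i=\Theta(y_i)/\lambda$. For $|x_i|\le1$ we have $|y_i-\frac12|\le\lambda/4$, so $|\tilde x_i-x_i|\le C\lambda^q$. Thus $f(x)=P(\tilde x)$ has the error stated in (7). As a polynomial in $y$, $f-P(0)$ has degree at most $N$ and coefficients at most $C\eta\lambda^{-d}$ in absolute value. Expanding it in the basis (A3) gives the bound on the consequents. Q.E.D.

### C. Proofs of Theorems 3 and 1

First, we record the properties of the function $F$ in (9). Until $\Lambda$ is fixed, constants do not depend on it. Let $\Omega=B_{n+3}$.

The derivatives of $G$ through order $m$ are bounded by $C$. For large $\Lambda$, (8) therefore fails on the fixed-side cubes of Step 1, and every stopped cube has a parent on which (8) fails. At the rescaled center of that parent, $\|D^iF\|<(2\Lambda)^{s-i}$ for $0\le i\le m$. Hence

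$$[F]_s\le1,\qquad F\ge\tau_0,\qquad\tau\le\tau_0\le(2\Lambda)^s. \tag{A4}$$

Taylor expansion about the same point bounds all derivatives through order $m$ by $C\Lambda^s$ on $\Omega$.

Take $k$ from (8) and put $T=D^kF(0)$, so that $\|T\|\ge\Lambda^{s-k}$. The expansion also gives $\|D^kF-T\|\le C\Lambda^{m-k}$ on $\Omega$, because $s-i\le m-k$ for $i>k$. Since $s>m$, for large $\Lambda$ we obtain

$$\|D^kF-T\|\le\tfrac14\|T\|\ \text{ on }\Omega,\qquad\|T\|\ge\Lambda^{s-m}. \tag{A5}$$

*Lemma 3:* The constants $\beta\in(0,\frac14]$ and $\Lambda$ can be chosen so that each dyadic cube $Q$ of side $r$ has $\max_QF\ge r^s$, and at most $Cr^{1-n}$ such cubes are steep.

*Proof:* If $k=0$, both claims follow from (A5), and no cube is steep. Let $k\ge1$, and choose a unit vector $v_0$ with $|T(v_0,\dots,v_0)|=\|T\|$. Consider the $k$th difference of $F$ from the center of $Q$, with step $rv_0/(2k)$. By (A5) its modulus is at least $\frac34\|T\|(r/2k)^k$. Therefore

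$$S:=\max_QF\ge c\Lambda^{s-m}r^s, \tag{A6}$$

which gives the first claim.

Let $\Gamma$ be a cubical grid of $(2m+1)^n$ points centered at $v_0$. Choose its spacing, depending only on $n,s$, so that all $v\in\Gamma$ satisfy

$$\tfrac12\le|v|\le\tfrac32,\qquad |T(v,\dots,v)|\ge\tfrac12\|T\||v|^k.$$

By (A5), $\partial_v^kF$ has no zero in $\Omega$. By Rolle's theorem, $\partial_vF$ then has at most $k-1$ zeros on each chord of $\Omega$ parallel to $v$. Fubini's theorem shows that

$$Z=\bigcup_{v\in\Gamma}\{y+\lambda v:\ y\in\Omega,\ \partial_vF(y)=0,\ |\lambda|\le r\}$$

has volume at most $Cr$. It suffices to prove that $\operatorname{vol}(Q\cap Z)\ge cr^n$ for every steep $Q$.

Let $x$ minimize $F$ on a steep $Q$, and let $P(z)$ be the degree-$m$ Taylor polynomial of $F(x+rz)/S$ at $z=0$. By (A6), if $\Lambda$ is large in terms of $\beta$, then

$$|P(z)-F(x+rz)/S|\le\beta\quad\text{for }|z|\le n+2. \tag{A7}$$

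The maximum of $|P|$ on the unit cube $(Q-x)/r$ thus lies in $[\frac12,\frac32]$. So the coefficient norm of $P$ is bounded above and below, independently of $\beta$ and $\Lambda$. By compactness, the same holds for the product $P(z)P(-z)$.

Values on $\Gamma$ control the coefficients of polynomials of degree at most $2m$, uniformly in $v_0$. Hence $|P(v)P(-v)|\ge c$ for some $v\in\Gamma$. It follows that both $|P(\pm v)|\ge c_1$, where $c_1$ depends only on $n,s$.

Fix $\beta=\min\{c_1/8,1/4\}$, and then fix $\Lambda$. Since $F\ge0$, (A7) forces $P(\pm v)\ge8\beta$. Steepness gives $P(0)<\beta$. The gradient of $P$ is bounded on $B_2$, so there is a constant $c_2\le\frac12$ such that

$$F(x+rz)\le3\beta S,\qquad F(x+rz\pm rv)\ge6\beta S\qquad\text{for }|z|\le c_2.$$

The segment joining the points $x+rz\pm rv$ lies in $\Omega$, and $F$ has an interior minimum on it. Thus $x+rz\in Z$. The ball $x+B_{c_2r}$ is therefore contained in $Z$, and it meets $Q$ in volume at least $cr^n$. Q.E.D.

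From now on constants may depend on $\Lambda$. Next, we show that the set $E_Q$ is essentially convex.

*Lemma 4:* If $Q$ is dyadic with side $r$ and $E_Q\ne\emptyset$, there is a parallelepiped $\Pi_Q\supset E_Q$ with $F\le Cr^\omega$ on $\Pi_Q\cap Q$.

*Proof:* Take the Taylor polynomial of $F$ of degree $\min\{m,3\}$ at the center of $Q$, and add a suitable multiple of $r^\omega$. This gives a polynomial $P$ of degree at most three with

$$0\le F\le P\le F+Cr^\omega$$

on the concentric cube of side $2r$.

For $x,y\in Q$, the cubic $\varphi(\lambda)=P\big(\frac{x+y}2+\lambda\frac{y-x}2\big)$ is nonnegative on $[-\sqrt3,\sqrt3]$. Two-point Gauss quadrature is exact for cubics, so

$$\int_{-\sqrt3}^{\sqrt3}|\varphi|=\sqrt3\,\big(P(x)+P(y)\big).$$

By equivalence of norms, $P\le C(P(x)+P(y))$ on the segment $[x,y]$.

By Carathéodory's theorem, every point in the convex hull of $E_Q$ is a convex combination of $n+1$ points of $E_Q$. Applying the last inequality $n$ times gives $0\le P\le Cr^\omega$ on the closed hull. The hull has interior because $E_Q$ is relatively open in $Q$.

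Let $\Phi$ be the John map of the hull, and put $\Pi_Q=\Phi([-1,1]^n)$. The polynomial $P\circ\Phi$ is $O(r^\omega)$ on $B_{1/n}$, and hence on $[-1,1]^n$. Since $F\le P$ on $Q$, the lemma follows. Q.E.D.

Next, we bound the cost of one cell.

*Lemma 5:* Let $K$ be a convex polytope with interior, contained in a cube of side $r$, and let $t=\min_KF\ge\tau$. Suppose that $F\le Ct$ on $K$ and $r^s\le Ct$. Then there is a common-width expansion with error less than $\tau$ on $K$, consequents in $[0,\frac54\max_KF]$, and at most $C[r^n\tau^{-n/s}+(t/\tau)^\gamma]$ rules.

*Proof:* Let $\Phi$ be the John map of $K$. Its linear part has norm at most $Cr$. The function $H=F\circ\Phi/t$ is bounded on $B_{1/n}$ and has $[H]_s\le Cr^s/t\le C$. Its derivatives through order $m$ are therefore bounded on $[-1,1]^n$.

Cut $\Phi^{-1}(K)$ by a grid of side

$$h=c_3\min\{\tau^{1/s}/r,\ (\tau/t)^{\gamma/n}\},$$

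where $c_3$ is a small constant. Note that $h\le c_3$. In each of the at most $Ch^{-n}$ pieces choose a point $z_0$, and let $P(z)$ be the degree-$m$ Taylor polynomial of $H(z_0+hz)$ at $z=0$. On $[-1,1]^n$ its error is at most $Ch^sr^s/t\le Cc_3^s\tau/t$. Also $|P-P(0)|\le Ch$ there, and $P(0)=H(z_0)\ge1$.

Apply Lemma 2 with $d=m$, $\lambda=h^{1/(m+1)}$, and $q=\lceil(m+1)n/\gamma\rceil$. The additional error is at most $Ch^{1+n/\gamma}\le Cc_3\tau/t$, and the consequents differ from $H(z_0)$ by at most $Ch^{1/(m+1)}$. For small $c_3$, the total error is less than $\tau/t$ and this difference is at most $1/4$. Join the pieces by Lemma 1, return to the original coordinates, and multiply by $t$. Q.E.D.

Finally, we count the rules. Every pair $(Q,K)$ processed in Step 2, with $Q$ of side $r$, satisfies

$$\tau_0\le F\le Cr^\omega\quad\text{on }K. \tag{A8}$$

For $(U,U)$ this follows from the boundedness of $F$. For the other pairs it follows from Lemma 4 applied to the parent cube. In particular $r\ge c\tau_0^{1/\omega}$, so Step 2 terminates.

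Each dyadic cube occurs at most once, and it has a steep parent unless it is $U$. By Lemma 3, at most $Cr^{1-n}$ cells arise from cubes of side $r$.

Each cell satisfies the hypotheses of Lemma 5. If its cube is not steep, then $t\ge\beta\max_QF\ge\beta r^s$. Otherwise the interior of the cell avoids $E_Q$, so $t\ge r^\omega\ge r^s$, and $F\le Ct$ by (A8). In both cases $\tau\le t\le Cr^\omega$. The number of rules used on one stopped cube is thus at most

$$C\sum_r r^{1-n}\big[r^n\tau^{-n/s}+(r^\omega/\tau)^\gamma\big], \tag{A9}$$

where the sum runs over dyadic $r$ with $c\tau_0^{1/\omega}\le r\le1$.

Decreasing $\gamma$ only strengthens Theorem 3, so we may assume $\gamma\le1/(2s)$. The first terms in (A9) sum to at most $C\tau^{-n/s}$. If $n=1$, the second terms sum to at most $C\tau^{-\gamma}$, which is at most $C\tau^{-1/s}$ by (A4). If $n\ge2$, then $\omega\gamma\le\frac12<n-1$, and they sum to at most

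$$C(\tau_0/\tau)^\gamma\,\tau_0^{-(n-1)/\omega}\le C(\delta/\epsilon)^\gamma\,\tau_0^{-\kappa}.$$

Here we used (A4) and $(n-1)/\omega\le\kappa$.

By (9), $\tau^{-n/s}=\rho^n\epsilon^{-n/s}$ and $\tau_0^{-\kappa}\le\rho^n\delta^{-\kappa}$. The volumes $\rho^n$ of the stopped cubes sum to one, so the total number of rules is at most

$$C\big[\epsilon^{-n/s}+\delta^{-\kappa}(\delta/\epsilon)^\gamma\big].$$

If $\kappa=(n-1)/4$, this is (5). If $\kappa=n/s$, the second term is at most the first, and (5) again follows.

After we undo (9) and subtract $\delta$, the error is less than $\epsilon$ on each cell. The consequents lie in

$$\big[-\delta,\ \tfrac54(\tfrac23+\delta)-\delta\big]\subset[-\delta,1+\delta],$$

and the larger interval is preserved by $\theta\mapsto1-\theta$. All cells were produced by successive hyperplane cuts, so Lemma 1 joins them without adding rules. This proves Theorem 3.

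For the upper bound in Theorem 1, apply Theorem 3 with error and margin both equal to $\epsilon/2$. Then move each consequent to the nearest point of $[0,1]$, which changes $f$ by at most $\epsilon/2$.

For the lower bound, each term $\theta_jp_j$ is nonnegative and quasi-concave. A small multiple of $g_0$, cut off smoothly outside $U$, belongs to $H_s$. The two parts of Theorem 2 therefore give the two exponents in $\kappa$. Q.E.D.

### D. Proof of Theorem 4

Set $x_3=\dots=x_n=0$. We may assume $M\le1/\epsilon$. Put $b=3\sqrt\epsilon$ and $L=1+2\log(M/\epsilon)$. For $t\in I=[\frac14,\frac12]$ define

$$u_j(t)=\log w_j(t,t^3),\qquad v_j(t)=\log w_j(t,t^3+b)-u_j(t).$$

These are polynomials of degree at most six. Both points lie in $U$, and

$$f(t,t^3)\le\epsilon,\qquad f(t,t^3+b)\ge8\epsilon. \tag{A10}$$

First, we show that no index maximizes both $u_k+Lv_k$ and $u_k-Lv_k$ at the same $t$. Suppose that $j$ does. Dividing the weights at each of the two points by the value of $w_j$ there, we may assume $u_j=v_j=0$. Then $u_k\le-L|v_k|$ for all $k$.

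If $|v_k|>\frac12$, rule $k$ has weight at most $\epsilon/M$ at both points. Otherwise its two weights agree within a factor $\sqrt e$. Write the two values in (A10) as $A_0/D_0$ and $A_1/D_1$, where $D_0,D_1\ge1$ are the sums of the weights. Admissibility gives

$$A_1\le\sqrt e\,A_0+\epsilon,\qquad D_0\le\sqrt e\,D_1+\epsilon\le2D_1.$$

Hence $A_1/D_1\le(2\sqrt e+1)\epsilon<8\epsilon$, contrary to (A10).

Next, apply the Davenport–Schinzel bound to the two families $u_k\pm Lv_k$. There is an interval $J\subset I$, of length $|J|\ge c/(M\log 2M)$, on which a fixed index $j$ maximizes the plus family and a fixed index $k$ maximizes the minus family. With $u=u_j-u_k$ and $v=v_j-v_k$, this gives $|u|\le Lv$ on $J$.

By (1), there are real numbers $\alpha_1,\alpha_2$ such that

$$u=(\text{a quadratic in }t)+\alpha_1t^3+\alpha_2t^6,\qquad v=b\,[\alpha_1+\alpha_2(2t^3+b)].$$

Let $\mu=|\alpha_1|+|\alpha_2|$. If $\mu=0$, then $u=v=0$ on $J$ and $j$ maximizes both families, which has been excluded. So $\mu>0$, and $|u|\le Lb\mu$ on $J$.

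Finally, $u'''=6\alpha_1+120\alpha_2t^3$ and $u''''=360\alpha_2t^2$. Equivalence of norms, rescaled to $J$, gives

$$\mu\le C\max_J(|u'''|+|u''''|)\le C|J|^{-4}Lb\mu.$$

Thus $M\log2M\ge c(Lb)^{-1/4}$. Both $L$ and $\log 2M$ are at most $C\log(1/\epsilon)$, and (6) follows. Q.E.D.
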